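\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tset}{T_{\rm set}}
\newcommand{\Tlock}{T_{\rm lock}}

\title{Initialization-Free Distributed Temporal Difference Learning\\ at the Gossip Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies multi-agent policy evaluation over an i.i.d.\ random network when the agents may start from arbitrary internal states. Primal-dual methods tolerate such starts, but random links keep disturbing their saddle point. Gossip methods tolerate random links, but they do not recover from a wrong start. We show that both kinds of robustness can be had at the speed of gossip, with polylogarithmic memory overhead. Suppose that $N$ anonymous agents know $N$ and a lower bound $\lambda$ on the spectral gap of the mean gossip network. From any initial state they can compute an exact sum so that the last wrong output occurs after $O(\lambda^{-1}\log N)$ rounds in expectation. This is optimal even for initialized algorithms. If the agents have labels, then after $O(\lambda^{-1}\log^2N)$ expected rounds no behavior of the network can change the output. The same guarantees carry over to batch gradient temporal-difference learning. We also prove that methods which come to rest at an equilibrium, as saddle-point iterations are designed to do, need time or memory polynomial in $N$.
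\end{abstract}

\section{Introduction}

We construct a distributed gradient temporal-difference (GTD) algorithm for random networks that reaches a correct answer from every initial state and keeps it forever. The setting is that of Lee and Hu~\cite{leehu}. Each of $N$ agents sees only its own rewards, and all of them want the value function of the average reward. The communication graph is redrawn independently in every round and is connected only in the mean.

The primal-dual algorithm of~\cite{leehu}, which builds on~\cite{wangelia}, may be started from arbitrary primal and dual iterates. Such an \emph{initialization-free} method can recover from corrupted memory or from a change in the data. The reason is that the multiplier $\bar\mu^*$ certifies the solution through an equation in the mean Laplacian $\bar{\bf L}$. However, the agents only see the sampled Laplacian $\bar L(k)$. Even with exact local gradients, a step of size $\alpha_k$ from the saddle point moves the weights by $-\alpha_k(\bar L(k)-\bar{\bf L})\bar\mu^*$. Vanishing steps are used to suppress this noise, and the proved rate is $O(1/\sqrt T)$. Gossip~\cite{boyd} and gradient tracking~\cite{diging} converge geometrically on changing graphs, but they rely on a conserved sum, and an error in that sum is permanent. Periodic restarts~\cite{jelasity} remove such errors, but each restart can fail, so the output is wrong infinitely often. This tension is familiar from dynamic average consensus~\cite{fyl,kia}.

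We keep the idea of a certificate and change its form. Each agent stores a subset of a common set of cells, arranged so that a wrong answer forces two subsets to overlap. The two agents involved may never meet. A randomized gossip search therefore runs in the background and points to a suspect cell. The search may err, but the subsequent check that the cell has two owners never gives a false positive. An agent changes its output only after a defect has been established with certainty.

The paper makes three contributions. We state them here for summing one bit per agent, with $\lambda$ the spectral gap of the mean gossip network.
\begin{enumerate}
\item Anonymous agents with $O(\log^4(N/\lambda))$ bits of memory compute the exact sum from any initial state. Almost surely there is a last wrong output, and its expected time is $O(\lambda^{-1}\log N)$ (Proposition~\ref{prop:settle}). No better bound in terms of $N$ and $\lambda$ is possible, even with initialization (Proposition~\ref{prop:log}).
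\item Labelled agents with the same memory reach, in $O(\lambda^{-1}\log^2N)$ expected rounds, a configuration whose output is correct under every future sequence of graphs (Proposition~\ref{prop:lock}). This is self-stabilization in the strict sense~\cite{dijkstra}.
\item Any protocol with $s$ bits per agent that has a correct equilibrium for each input needs $\Omega(N/s^2)$ rounds on a network with $\lambda=1$. Lipschitz iterations with a constant number of bounded real registers need $\Omega(N^{1/3})$ rounds (Proposition~\ref{prop:equilibrium}).
\end{enumerate}
The first two results apply to every problem that can be solved and checked by sums, and in particular to policy evaluation (Corollary~\ref{cor:td}). They assume synchronous rounds, fixed local data, and knowledge of $N$ and $\lambda$.

\emph{Related works:} Finite-time results such as~\cite{chen} for decentralized off-policy evaluation and~\cite{pulm} for averaging on time-varying graphs start from a prescribed initial state or schedule. Flow updating~\cite{flow} and edge-based ADMM~\cite{admm} repair errors by storing one variable per possible neighbor, which is $N-1$ variables when the mean graph is complete. The self-stabilizing algorithms of~\cite{diluna} for anonymous dynamic networks use memory polynomial in $N$.

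The closest results concern population protocols, where uniformly random pairs interact asynchronously. Self-stabilizing leader election requires exact knowledge of $N$ and can be done by assigning distinct ranks~\cite{cai}. It takes $\Omega(N)$ parallel time for protocols that come to rest, and $O(\log N)$ time is possible with superpolynomially many bits~\cite{burman}. The trade-off in~\cite{austin} gives $O((N/r)\log N)$ time with $O(r^2\log N)$ bits. Self-stabilizing exact majority is solved through ranks in $O(N)$ time in~\cite{kanaya}. Loosely stabilizing protocols~\cite{sudo} allow recurring errors. Our results use synchronous rounds, so they do not settle these asynchronous problems. To our knowledge they are the first for random networks that combine arbitrary initial states, permanent exactness and polylogarithmic overhead in both time and memory.

Several tools are borrowed. Checking a stored certificate is the paradigm of~\cite{apv}, and our simpler certificate is a ranking as in~\cite{cai,kanaya}. The search adapts duplicate finding in data streams~\cite{gr,jst}. The clock uses the minimum rule for digital clocks (cf.~\cite{adg}). The repeated halving in our second certificate resembles the cancellation and doubling phases of~\cite{aae}. The lower bound combines the transplant argument of~\cite{burman} with the conditioning technique of~\cite{rt}.

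\section{Preliminaries}

\subsection{Notation and terminology}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\bf 1$ for the all-ones vector, and $[x]_h$ for entry $h$ of $x$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2(\cdot)$. Entropy $H$ and mutual information $I$ are in bits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\subsection{Random communication network}
There are $N\ge2$ agents. As in~\cite{leehu}, the undirected graphs $\mathcal G(1),\mathcal G(2),\dots$ are i.i.d., and their mean Laplacian satisfies $\lambda_2({\bf L})>0$. The edges of one graph may be arbitrarily correlated.

The agents thin $\mathcal G(k)$ to a matching $\mathcal M(k)$ by a memoryless handshake, as in~\cite{boyd}. Let $\Delta$ bound the degrees. Each agent becomes a caller with probability $1/2$. A caller calls at most one neighbor, each with probability $1/\Delta$. A non-caller that is called exactly once accepts. Every edge of $\mathcal G(k)$ is kept with probability at least
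\[
2\cdot\frac1{2\Delta}\cdot\frac12\Big(1-\frac1{2\Delta}\Big)^{\Delta-1}\ge\frac1{4\Delta}.
\]
Hence the Laplacian $L_{\mathcal M}(k)$ of the matching satisfies $\lambda_2(\E L_{\mathcal M}(k))\ge\lambda_2({\bf L})/(4\Delta)$. From now on we use only the following.

\begin{assumption}\label{as:net}
The matchings $\mathcal M(k)$ are i.i.d. The agents know $N$ and a number $\lambda\in(0,1]$ with $\lambda\le\lambda_2(\E L_{\mathcal M}(k))$.
\end{assumption}

\subsection{Initialization-free protocols}
Each agent has read-only data and a finite writable state, part of which is its displayed answer. \emph{Memory} means the number of bits in this state. In a round, agents compute locally, and matched agents exchange states and update them, possibly using shared coins. The update rule does not depend on the round number, so any clock must be part of the state. Agents are \emph{labelled} if each knows its index $i\in\{1,\dots,N\}$, and \emph{anonymous} otherwise. The list of all states is the configuration.

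\begin{definition}
The \emph{settling time} $\Tset$ is the first round from which all agents display one and the same correct answer forever. A configuration is \emph{locked} if all agents display the same correct answer and no sequence of matchings and coin tosses can change a display. The \emph{locking time} $\Tlock\ge\Tset$ is the first round with a locked configuration.
\end{definition}

Our upper bounds hold uniformly over initial configurations. They therefore apply afresh after any corruption of the states or change of the data.

\section{Distributed reinforcement learning overview}

Consider linear policy evaluation with $q$ features and discount factor $\gamma$. Agent $i$ holds a batch of transitions. Let $A_i$ and $b_i$ be its batch averages of $\rho\phi(\phi-\gamma\phi')^T$ and $\rho\hat r_i\phi$. Here $\phi$ and $\phi'$ are the features of the current and next states, $\hat r_i$ is the local reward, and $\rho$ is the importance ratio recorded with the transition. Put $\bar A=\frac1N\sum_iA_i$ and $\bar b=\frac1N\sum_ib_i$.

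\begin{assumption}\label{as:data}
After scaling, $\|A_i\|\le1$ and $\|b_i\|\le1$. The smallest singular value of $\bar A$ is at least a known $\omega\in(0,1]$.
\end{assumption}

\begin{problem}\label{prob:pe}
Given $\varepsilon\in(0,1)$, all agents must display the same $w$ with $\|w-w^*\|\le\varepsilon$, where $w^*=\bar A^{-1}\bar b$.
\end{problem}

If batch averages are replaced by expectations, then in the notation of~\cite{leehu} we have $A_i=\Phi^TD(I-\gamma P^\pi)\Phi$ and $b_i=\Phi^TDr_i^\pi$. In that case $w^*$ solves the projected Bellman equation of~\cite[Proposition~1]{leehu}. We place Problem~\ref{prob:pe} in a larger class.

\begin{definition}[Sum problem]\label{def:sum}
There is a set of candidates $w$, each described by at most $n$ bits. From its data, agent $i$ can compute $g_i(w)\in\{0,1\}^n$. An \emph{answer} is a pair $(w,S)$ with $S\in\{0,\dots,N\}^n$. It is \emph{correct} if $S=\sum_ig_i(w)$ and $(w,S)$ belongs to a publicly known set $\mathcal Q$.

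A \emph{solver with $R\ge1$ sums} is a deterministic procedure with $O(n\log N)$ bits of working memory that ends with a correct answer $(w^\circ,S^\circ)$. It accesses the data by asking, $R$ times, for the sum of vectors in $\{0,1\}^n$ that the agents compute from their data and the working memory.
\end{definition}

The \emph{counting problem}, which asks for $\sum_ix_i$ with $x_i\in\{0,1\}$, is the case $n=R=1$ with a single candidate. Sums of fixed-point vectors are also covered: shift the entries to be nonnegative and count the ones in each binary position.

\begin{proposition}\label{prop:reduce}
Problem~\ref{prob:pe} reduces to a sum problem with
\[
n=O\Big(q\log\frac{2q}{\omega\varepsilon}\Big),\qquad R=O\Big(\frac1{\omega^2}\log\frac2{\omega\varepsilon}\Big).
\]
\end{proposition}

\begin{proof}
Let $\langle\cdot\rangle$ round to a dyadic grid with Euclidean error at most $\eta=\omega^3\varepsilon/16$. The candidates are the grid points with $\|w\|\le3/\omega$. Let $g_i(w)$ list the binary digits of $\langle b_i-A_iw\rangle$, so that $\sum_ig_i(w)$ determines $\theta(w)=\frac1N\sum_i\langle b_i-A_iw\rangle$. The set $\mathcal Q$ requires this vector to have norm at most $\omega\varepsilon/2$. A correct answer then satisfies $\|\bar b-\bar Aw\|\le\omega\varepsilon$, so $\|w-w^*\|\le\varepsilon$.

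The solver runs the batch GTD iteration~\cite{gtd}
\[
w_0=0,\qquad w_{r+1}=\Big\langle w_r+\frac1N\sum_i\langle A_i^T\theta(w_r)\rangle\Big\rangle .
\]
Then $w_{r+1}-w^*=(I-\bar A^T\bar A)(w_r-w^*)+e_r$ with $\|e_r\|\le3\eta$. Since $\|w^*\|\le1/\omega$,
\[
\|w_r-w^*\|\le(1-\omega^2)^r/\omega+3\eta/\omega^2 .
\]
All iterates are candidates, and all summed vectors have norm $O(1/\omega)$, which gives the bound on $n$. For $r=\lceil\omega^{-2}\ln(4/(\omega^2\varepsilon))\rceil$ we obtain $\|\theta(w_r)\|\le\|w_r-w^*\|+\eta\le\omega\varepsilon/2$. Thus $2r+1$ sums suffice.
\end{proof}

For the next four sections fix a sum problem and a solver, and set
\begin{equation}\label{eq:par}
\Lambda=\log_2(NnR),\qquad B=8nN^2,\qquad \delta=\frac1{4B^2}.
\end{equation}

\section{Gossip primitives}

Let $M\ge N$ and $J\ge3$ be integers, to be chosen later. Put
\[
\zeta=\frac1{8N^2M},\qquad \tau=\Big\lceil\frac2\lambda\ln\frac{4JN}{\zeta^2\delta}\Big\rceil .
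\]
A \emph{block} is a run of $\tau$ consecutive rounds. Let $W(k)=I-L_{\mathcal M}(k)/2$ be the matrix that averages over each matched pair. Let $Q$ be the product of these matrices over a block, with later rounds on the left. The block is \emph{good} if $|Q_{ij}-1/N|\le\zeta$ for all $i,j$.

\begin{lemma}\label{lem:block}
A block is good with probability at least $1-\delta/(4J)$. In a good block, all agents can learn the maximum of their values. They can also learn the exact sum of integers of absolute value at most $M$, using $O(\log(M\tau))$ bits.
\end{lemma}

\begin{proof}
Each $W(k)$ is an orthogonal projection that fixes $\bf 1$. For $y\perp{\bf 1}$ we have $\E\|W(k)y\|^2=y^T\E[W(k)]y\le(1-\lambda/2)\|y\|^2$. Hence $\E\|Q-{\bf 11}^T/N\|_F^2\le Ne^{-\lambda\tau/2}$, and Markov's inequality gives the first claim.

In a good block all entries of $Q$ are positive, so a time-ordered path leads from every agent to every other. The maximum therefore spreads to everyone if matched agents keep the larger value.

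For a sum, matched agents average their values and round toward zero on a dyadic grid of width at most $1/(8N\tau)$. Each final value is within $N\zeta M+1/(8N)=1/(4N)$ of the true average. Multiplying by $N$ and rounding gives the sum.
\end{proof}

In any block, good or not, the maximum procedure returns a value that some agent entered. The sum procedure may return a wrong value in a block that is not good.

Each agent has a counter in $\{0,\dots,J\tau-1\}$. In every round, matched agents first replace their counters by the smaller of the two. Each agent then performs the step scheduled for its counter value and adds one modulo $J\tau$.

\begin{lemma}\label{lem:clock}
Once all counters are equal, they stay equal under every sequence of matchings. From any start, the expected time until they are all zero simultaneously is $O(J\tau)$.
\end{lemma}

\begin{proof}
The first claim is immediate. A good block in which no counter wraps around makes all counters equal. Consider three consecutive good blocks, and suppose a counter wraps to zero at the end of round $k_0$ of the first block. The property ``my counter is at most $k-k_0$ at the end of round $k$'' is retained and passed to partners throughout the three blocks, because $k-k_0<3\tau\le J\tau$. All agents have it after the second block, so no counter wraps in the third. Thus three good blocks always equalize the counters. Disjoint triples of blocks are independently good with probability at least $1/2$. After equalization, the counters reach zero within $J\tau$ rounds.
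\end{proof}

\section{Certificate formulation}\label{sec:cert}

Fix one of the $n$ binary positions. Agent $i$ has a bit $x_i$, and $S\in\{0,\dots,N\}$ is the claimed sum. There are $M$ \emph{cells}, numbered $0,\dots,M-1$. Each agent stores a set of cells, called its \emph{share}, and can test locally whether the share \emph{fits} $(x_i,S)$. We use two schemes.

\emph{Seats.} Here $M=N$. A share is a single cell $a$, called a seat. It fits $(x,S)$ if $a<S$ and $x=1$, or if $a\ge S$ and $x=0$.

\emph{Tiles.} Let $K\ge24$ be a multiple of four, and put $U=\lfloor\log_2(NK)\rfloor+1$ and $M=NK2^U$. We choose $K=O(\Lambda)$ so that
\begin{equation}\label{eq:K}
2NnUe^{-K/32}\le\delta/4 .
\end{equation}
A share is a union of at most $K(U+1)$ intervals of cells, so it takes $O(\Lambda^3)$ bits. Call a cell $a$ \emph{red} if $a<(NK/2+S)2^U$, and \emph{blue} otherwise. A share fits $(x,S)$ if it has exactly $K2^U$ cells and its number of red cells is within $K$ of $(K/2+x)2^U$.

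In both schemes $\log M=O(\Lambda)$, and a fitting share has $M/N$ cells.

\begin{lemma}\label{lem:sound}
If the shares are pairwise disjoint and the share of each agent $i$ fits $(x_i,S)$, then $S=\sum_ix_i$.
\end{lemma}

\begin{proof}
The shares partition the cells. For seats, the agents with $x_i=1$ occupy exactly the first $S$ cells. For tiles, counting the red cells gives $|S-\sum_ix_i|\,2^U\le NK<2^U$.
\end{proof}

\section{Certificate analysis}

We first show how to locate an overlap with one batch of sums. We then show how to build disjoint tile shares quickly.

\subsection{Finding an overlap}

Let $v_a$ be the number of shares containing cell $a$, minus one. Identify cells with their binary expansions in $\mathbb F_2^m$, where $m=\lceil\log_2M\rceil$. A \emph{trial of level $r$} draws a uniformly random affine map $f:\mathbb F_2^m\to\mathbb F_2^r$ and forms
\begin{equation}\label{eq:sketch}
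c_j=\sum_{a:\,f(a)=0}(-1)^{[a]_j}v_a,\qquad j=1,\dots,m,
\end{equation}
where $a$ ranges over the cells. Its \emph{suspect} is the string whose $j$th bit is $0$ if $c_j>0$ and $1$ otherwise. Apart from a term that depends only on $f$, each $c_j$ is a sum of locally computable integers of absolute value at most $M$.

The \emph{search} consists of $\lceil16\ln(4n/\delta)\rceil$ independent trials of each level $r=1,\dots,m+2$. The list of its $O(\Lambda^2)$ maps is called the \emph{seed} and takes $O(\Lambda^4)$ bits.

\begin{lemma}\label{lem:search}
Suppose every share has $M/N$ cells and two shares overlap. With probability at least $1-\delta/(4n)$ over the seed, some suspect belongs to at least two shares.
\end{lemma}

\begin{proof}
We have $\sum_av_a=0$ and $0<V:=\sum_a|v_a|\le2M$. The positive entries of $v$ therefore sum to $V/2$. Say that $a$ \emph{dominates} a trial if $f(a)=0$ and
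\[
\sum_{a'\ne a:\,f(a')=0}|v_{a'}|<v_a .
\]
Then $v_a>0$, and $c_j$ has the sign of $(-1)^{[a]_j}$ for every $j$, so $a$ is the suspect. In particular, at most one cell dominates.

Fix $a$ with $v_a>0$. There is a level $r\le m+2$ with $v_a/(4V)<2^{-r}\le v_a/(2V)$. The values of $f$ are uniform and pairwise independent. Given $f(a)=0$, the displayed sum thus has mean at most $2^{-r}V\le v_a/2$. By Markov's inequality, $a$ dominates a trial of this level with probability at least $2^{-r}/2>v_a/(8V)$.

Let $p_r$ be the probability that some cell dominates a trial of level $r$. Summing over $a$ gives $\sum_rp_r\ge1/16$. One trial of each level therefore fails with probability at most $\prod_r(1-p_r)\le e^{-1/16}$. The repetitions give the claim.
\end{proof}

\subsection{Building tile shares}\label{sec:build}

Suppose the agents are labelled and know $S=\sum_ix_i$. A \emph{tile of level $u$} is an aligned interval of $2^{U-u}$ cells. Every tile is entirely red or entirely blue. Each agent has $K$ slots. Agent $i$ first fills them with the level-0 tiles numbered $(i-1)K,\dots,iK-1$. For $u=0,\dots,U-1$, the agents do the following.
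\begin{enumerate}
\item During one block, matched agents swap the contents of each slot independently with probability $1/2$.
\item Agent $i$ moves $K/4+y$ red tiles and $K/4-y$ blue tiles into its share, where $y=x_i$ if $u=0$ and $y=0$ otherwise.
\item It cuts each of its remaining $K/2$ tiles in half and refills its slots with the halves.
\end{enumerate}
Finally, it adds the $K$ single cells left in its slots to its share. If some agent lacks the required colors in step~2, it moves any $K/2$ tiles, and we say that the construction \emph{fails}.

\begin{lemma}\label{lem:build}
Condition on any matchings for which all $U$ blocks are good. The construction fails with probability at most $\delta/(4n)$. If it does not fail, the shares are disjoint and fit.
\end{lemma}

\begin{proof}
Cells are only moved, so the shares are disjoint. Each has $\frac K2(2^{U+1}-2)+K=K2^U$ cells. Without failure, agent $i$ collects
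\[
\tfrac K4(2^{U+1}-2)+x_i2^U=(K/2+x_i)2^U-K/2
\]
red cells before its last $K$ cells are added. Hence its share fits.

At level 0 the slots contain $NK/2+S$ red tiles in total. Step~2 removes $NK/4+S$ of them, and step~3 brings the total to $NK/2$. The total remains $NK/2$ at all later levels until a failure. So each block starts with an average of between $K/2$ and $K/2+1$ red tiles per agent.

Condition also on the contents of the slots at the start of a block. At its end, a given slot of agent $i$ holds the initial tile of the same slot of agent $j$ with probability $Q_{ij}$. Different slots use independent coins. The number of red tiles of agent $i$ is thus a sum of $K$ independent indicators, and its mean is within $1+NK\zeta\le2$ of $K/2$. A failure requires a deviation from the mean of at least $K/4-3\ge K/8$. By Hoeffding's inequality this has probability at most $2e^{-K/32}$. A union bound over agents and levels, together with~\eqref{eq:K}, completes the proof.
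\end{proof}

\section{Initialization-free distributed GTD algorithm}

Each agent keeps its counter and a \emph{record}. The record consists of its displayed answer $(w,S)$ and one share for each of the $n$ positions. All other memory is scratch space. Every bit pattern is read as some legal value, and out-of-range results are replaced by a default value.

The counter drives a cycle of $J$ blocks, with $J=R+4$ for seats and $J=R+4+U$ for tiles. In both cases $\tau=O(\Lambda/\lambda)$. Sums and maxima are computed by the procedures of Lemma~\ref{lem:block}, in parallel when a step needs several.

\begin{algo}[One cycle at agent $i$]\label{alg}\leavevmode
\begin{enumerate}
\item At counter value zero, before exchanging states, erase the scratch space. Draw a uniform \emph{tag} from $\{1,\dots,4N^2/\delta\}$ and an independent seed. Raise an \emph{alarm} if $(w,S)\notin\mathcal Q$, or if the share in some position $h$ does not fit $([g_i(w)]_h,[S]_h)$.
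\item ($R$ blocks.) Run a copy of the solver. Call its result the \emph{proposal}.
\item (One block.) Compute the lexicographic maximum of the pairs (tag, seed), and use its seed below. Also compute the maximum of the displayed answers, and raise the alarm if it differs from $(w,S)$.
\item (One block.) Compute the sums~\eqref{eq:sketch} and the suspects for every position and trial.
\item (One block.) For each position and trial, enter the pair (suspect, own tag) if the suspect lies in the agent's own share, and a blank otherwise. Compute the maximum, with blanks smallest. If the result is $(a,t)$, where $a$ is in the agent's share and $t$ is not its tag, the agent is \emph{challenged} in that position and raises the alarm.
\item (One block.) Spread the alarm by computing a maximum.
\item (Tiles only, $U$ blocks.) Build new shares for the proposal in scratch space, as in Section~\ref{sec:build}.
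\item If the alarm is off, keep the record. Otherwise display the proposal and update the shares as follows.
\begin{itemize}
\item With tiles, adopt the new shares.
\item With seats, consider each position in which the agent was challenged or its seat does not fit the proposal. Draw a new seat uniformly from those that fit, if there are any.
\end{itemize}
\end{enumerate}
\end{algo}

The sums in step~4 use $O(n\Lambda^3)$ numbers of $O(\log(M\tau))$ bits each. The seeds take $O(\Lambda^4)$ bits. The shares and the pairs of step~5 take $O(n\Lambda^3)$ bits. Including the solver and the counter, memory and message length are therefore
\begin{equation}\label{eq:mem}
O\big(n\log^4(NnR/\lambda)\big)\ \text{bits}.
\end{equation}

Number the cycles from the first time all counters are zero. This is a stopping time, so later matchings are still i.i.d. Call the records \emph{valid} if all agents display the same answer in $\mathcal Q$, all shares fit it, and the shares in each position are disjoint.

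\begin{lemma}\label{lem:closed}
If a cycle begins with valid records, the configuration is locked.
\end{lemma}

\begin{proof}
The answer is correct by Lemma~\ref{lem:sound}. Fix any matchings and coins. The counters stay equal, and all scratch space is erased before the first exchange. Steps~1 and~3 raise no alarm. A pair $(a,t)$ obtained in step~5 was entered in this cycle by an agent that has tag $t$ and owns $a$. If the recipient also owns $a$, then by disjointness it is that agent, and $t$ is its own tag. So no agent is challenged and no record changes. The same argument applies to every later cycle.
\end{proof}

Call a cycle \emph{good} if the following four conditions hold.
\begin{itemize}
\item All its blocks are good.
\item The tags are distinct.
\item The seed with the largest tag finds an overlap in every position to which Lemma~\ref{lem:search} applies.
\item With tiles, no construction fails.
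\end{itemize}
The seed with the largest tag is uniform and independent of the records. When all blocks are good, every proposal equals $(w^\circ,S^\circ)$, so Lemma~\ref{lem:build} applies. By Lemmas~\ref{lem:block}, \ref{lem:search} and~\ref{lem:build}, each condition is the first to fail with probability at most $\delta/4$. Thus, given the past, a cycle is good with probability at least $1-\delta$. Other cycles are called \emph{bad}.

\begin{lemma}\label{lem:alarm}
If a good cycle begins with invalid records, then every agent has the alarm on in step~8 and ends the cycle displaying $(w^\circ,S^\circ)$.
\end{lemma}

\begin{proof}
A failed local test raises an alarm in step~1, and different answers raise one in step~3. Otherwise all shares have $M/N$ cells and two of them overlap. The agents compute the same suspects, and one suspect has at least two owners. All its owners except the one with the largest tag are challenged. In each case, step~6 delivers the alarm to everyone.
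\end{proof}

\begin{proposition}[Finite-time convergence I]\label{prop:lock}
Under Assumption~\ref{as:net}, let labelled agents run Algorithm~\ref{alg} with tiles. From every initial configuration,
\[
\E[\Tlock]=O\Big(\frac{(R+\Lambda)\Lambda}{\lambda}\Big).
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:build}, \ref{lem:closed} and~\ref{lem:alarm}, the records are valid after the first good cycle, and the configuration is then locked. The expected index of that cycle is at most two. Adding the delay in Lemma~\ref{lem:clock} gives $\E[\Tlock]=O(J\tau)$.
\end{proof}

Seats take polynomially many cycles to become disjoint. The next proof shows that the displayed answer is already correct during this period, except with very small probability.

\begin{proposition}[Finite-time convergence II]\label{prop:settle}
Under Assumption~\ref{as:net}, let anonymous agents run Algorithm~\ref{alg} with seats. From every initial configuration, $\Tlock<\infty$ almost surely, and
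\[
\E[\Tset]=O\Big(\frac{R\Lambda}{\lambda}\Big).
\]
\end{proposition}

\begin{proof}
\textbf{Claim:} From any records, $B$ cycles produce valid records with probability at least $1/2$.

Suppose the records are invalid. After one good cycle, all agents display $(w^\circ,S^\circ)$ and all seats fit. Consider a further good cycle that begins with such records, still invalid. Only challenged agents move. The occupant of a seat with the largest tag is never challenged, so no occupied seat becomes empty.

Some agent is challenged in some position $h$. Since $[S^\circ]_h$ is the true count, the seats that fit its bit are exactly as numerous as the agents with that bit. Two of these agents share a seat, so one of these seats is empty. The challenged agent picks it with probability at least $1/N$. The number of occupied seats, summed over positions, then increases. When that number reaches $nN$, the records are valid.

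Let $\nu$ be the first cycle that is bad or ends with valid records. The preceding argument gives $\E[\nu]\le1+nN^2\le B/4$. Hence $\Prob[\nu>B]\le1/4$. Some cycle among the first $B$ is bad with probability at most $B\delta\le1/4$. This proves the claim.

By the claim and Lemma~\ref{lem:closed}, cycle $c$ begins with invalid records with probability at most $2^{-\lfloor(c-1)/B\rfloor}$. In particular, $\Tlock<\infty$ almost surely. Let $c^*$ be the last bad cycle that begins with invalid records, with $c^*=0$ if there is none. By~\eqref{eq:par},
\[
\E[c^*]\le\sum_{c\ge1}c\,\delta\,2^{-\lfloor(c-1)/B\rfloor}
\le\delta B^2\sum_{j\ge0}(j+1)2^{-j}=1 .
\]
Every cycle after $c^*$ either begins with valid records and changes nothing, or is good and ends with all agents displaying $(w^\circ,S^\circ)$. So the displays are correct and constant from the end of cycle $c^*+1$. With Lemma~\ref{lem:clock}, we obtain $\E[\Tset]=O(J\tau)$.
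\end{proof}

Combining these results with Proposition~\ref{prop:reduce} and~\eqref{eq:mem} gives the guarantee for policy evaluation.

\begin{corollary}\label{cor:td}
Let Assumptions~\ref{as:net} and~\ref{as:data} hold. From every initial configuration, anonymous agents solve Problem~\ref{prob:pe} with
\[
\E[\Tset]=O\Big(\frac{\Lambda}{\lambda\omega^2}\log\frac2{\omega\varepsilon}\Big),
\qquad
\Lambda=O\Big(\log\frac{Nq}{\omega}+\log\log\frac4\varepsilon\Big).
\]
For labelled agents, the same bound plus $O(\Lambda^2/\lambda)$ holds for $\E[\Tlock]$. Memory and messages have $q\cdot\mathrm{polylog}(Nq/(\lambda\omega\varepsilon))$ bits.
\end{corollary}

\begin{remark}
In the model of~\cite{leehu} all $A_i$ are equal, so $w^*$ is the average of the local solutions $A_i^{-1}b_i$. If the agents compute these locally, one sum suffices and $\E[\Tset]=O(\Lambda/\lambda)$.
\end{remark}

\begin{remark}\label{rem:N}
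Knowledge of $N$ cannot be dropped, by the partition argument used in~\cite{cai}. Suppose one finite-state rule settles almost surely on the count under uniform perfect matchings, both for an even $N$ and for $N+2$. In the larger system, give the last two agents input one and take a recurrent configuration. All configurations reachable from it have correct displays. Run alone from these states, the first $N$ agents reach a different count with positive probability. The same run has positive probability in the larger system, with the last two agents matched to each other. This is a contradiction.

Fixed data are needed for a similar reason. A finite-state learner that reads fresh Bernoulli rewards has the same recurrent classes for all means in $(0,1)$. It cannot settle on accurate estimates for two well-separated means.
\end{remark}

\section{Lower bounds}

In this section $N$ is even, the agents may be labelled, and the task is the counting problem. It is a special case of policy evaluation with one state and rewards in $\{0,1\}$, at accuracy of order $1/N$.

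\begin{proposition}\label{prop:log}
For each $\lambda\in(0,1]$, there is a network satisfying Assumption~\ref{as:net} on which every protocol has $\E[\Tset]\ge(\log_2N)/(8\lambda)$ for some input. This holds even with unlimited memory and a prescribed initial state.
\end{proposition}

\begin{proof}
Let $\mathcal M(k)$ be a uniform perfect matching with probability $\lambda$, and empty otherwise. The spectral gap is $\lambda N/(N-1)$. Put $k=\lfloor(\log_2N)/(2\lambda)\rfloor$. With probability at least $1/2$, fewer than $\log_2N$ of the first $k$ matchings are nonempty. Some input has then not influenced agent~1. For uniformly random inputs, its display is wrong with conditional probability at least $1/2$. Hence $\E[\Tset]\ge(k+1)/4$ on average over the inputs.
\end{proof}

The scratch space of Algorithm~\ref{alg} never stops changing. We now show that some such activity is unavoidable. For an input $x\in\{0,1\}^N$, an \emph{equilibrium} is a configuration with correct displays that no pairwise interaction changes. The following lemma is proved in the Appendix.

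\begin{lemma}\label{lem:hybrid}
For each $i$, let $Y_i$ be a function on $\{0,1\}^N$ that takes at most $2^\sigma$ values and determines $x_i$. There are inputs $x,x'$, an agent $i$ with $x_i\ne x_i'$, and a set $F$ of at most $32\sigma^2$ other agents with the following property. For each $j\notin F\cup\{i\}$, some input $z$ satisfies
\[
(Y_i(z),Y_j(z))=(Y_i(x'),Y_j(x)).
\]
\end{lemma}

\begin{proposition}\label{prop:equilibrium}
Let $\mathcal M(k)$ be a uniform perfect matching, and suppose that a protocol has an equilibrium for every input.
\begin{enumerate}
\item If each agent has $s$ bits of memory, then for some input and initial configuration,
\[
\E[\Tset]\ge\frac{N-1}{32(s+1)^2}.
\]
\item Suppose instead that states lie in $\mathbb R^d$ and that the first coordinate displays an estimate of $\frac1N\sum_ix_i$. Let the pair updates be deterministic and $\ell$-Lipschitz in the maximum norm, with $\ell\ge2$. Let the equilibria lie in $[-G,G]^{Nd}$, with $G\ge1$. Suppose that, for every input and every start in this cube, all estimates at round $t\ge1$ have error at most $1/(2N)$ with probability at least $1/2$. Then
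\[
t\,d^2\big(t\log\ell+\log(NG)\big)^2=\Omega(N).
\]
In particular, $t=\Omega(N^{1/3})$ for fixed $d$, $\ell$ and $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose one equilibrium for each input. For the first statement, let $Y_i(x)$ consist of $x_i$ and the equilibrium state of agent $i$, so that $\sigma=s+1$. Take $x,x',i,F$ from Lemma~\ref{lem:hybrid}. Start from the equilibrium for $x$, but give agent $i$ its input and state from the equilibrium for $x'$. All other agents now display a wrong count. Every pair except $\{i,j\}$ with $j\in F$ has inputs and states that occur together in some equilibrium. So nothing changes until $i$ is matched with a member of $F$. This takes $(N-1)/|F|$ rounds in expectation, and never happens if $F$ is empty.

For the second statement, partition $[-G,G]^d$ into cubes of side at most $\eta=\ell^{-t}/(8N)$. Let $Y_i(x)$ consist of $x_i$ and the cube containing the equilibrium state of agent $i$. We may take $\sigma=1+d\lceil\log_2(2G/\eta)\rceil$. Build the initial configuration as before, and let $e_k$ be the distance from it after $k$ rounds, in the maximum norm.

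Until $i$ meets $F$, the initial states of every matched pair are within $\eta$ of a fixed point of that pair's update. Hence $e_{k+1}\le\ell(e_k+\eta)+\eta$, which implies $e_{k+1}+4\eta\le\ell(e_k+4\eta)$. So $e_t<1/(2N)$ unless $i$ has met $F$. In that case every agent other than $i$ still has error greater than $1/(2N)$. Agent $i$ must therefore meet $F$ within $t$ rounds with probability at least $1/2$. This gives $32\sigma^2t/(N-1)\ge1/2$.
\end{proof}

\section{Example}

\begin{example}
Let $N\ge4$ agents be paired uniformly at random in every round, and let them count how many have reward one. We may take $\lambda=1$. The table compares methods started from a worst-case configuration.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Memory per agent & Behavior\\
\hline
Pairwise averaging & one number & converges to a wrong value\\
Averaging with periodic restarts & $O(\log N)$ bits & wrong infinitely often\\
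Any protocol with equilibria & $s$ bits & $\E[\Tset]=\Omega(N/s^2)$\\
Algorithm~\ref{alg}, anonymous & $O(\log^4N)$ bits & $\E[\Tset]=\Theta(\log N)$\\
Algorithm~\ref{alg}, labelled & $O(\log^4N)$ bits & $\E[\Tlock]=O(\log^2N)$\\
\hline
\end{tabular}
\end{center}
To see where the speed comes from, take valid seats with $0<S<N$. Replace an agent with reward zero by an exact copy of an agent with reward one. Every local test passes and all displays agree, yet the count is wrong. The two copies need $N-1$ rounds on average to meet. With high probability, the search finds their common seat within $O(\log N)$ rounds, and their fresh tags prove that they are different agents.
\end{example}

\section{Conclusion}

On every mean-connected i.i.d.\ network, exact summation and batch policy evaluation can be made initialization-free at the gossip rate, with polylogarithmic memory overhead. Methods that rest at an equilibrium cannot achieve this. Three questions remain open here. We do not know whether anonymous agents can also lock in polylogarithmic time and memory, or whether the second logarithm in the locking time is necessary. We also have not shown how to do without synchronous rounds and a known bound on the spectral gap.

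\appendix
\section{Proof of Lemma~\ref{lem:hybrid}}

Note that $\sigma\ge1$. If $N\le32\sigma^2$, let $F$ contain all agents other than $i$. Otherwise put $r_0=\lfloor N/(2\sigma)\rfloor$, so that $r_0+2\le N$. Let $x$ be uniform on $\{0,1\}^N$, and write $Y_i=Y_i(x)$ and $Y_C=(Y_j)_{j\in C}$.

For distinct agents $i,j_1,\dots,j_{r_0+1}$, the chain rule gives
\[
\sum_{r=0}^{r_0}I\big(Y_i;Y_{j_{r+1}}\mid Y_{j_1},\dots,Y_{j_r}\big)\le H(Y_i)\le\sigma .
\]
Averaging over the choice of agents, we find $r\le r_0$ such that
\begin{equation}\label{eq:pin}
\E\,I(Y_i;Y_j\mid Y_C)\le\frac{\sigma}{r_0+1}\le\frac{2\sigma^2}{N}.
\end{equation}
Here $C$ is a uniform set of $r$ agents, and $i,j$ are distinct uniform agents outside $C$.

Draw $C$, $i$ and $x$. Then draw $x'$ from the conditional law of the input given $Y_C$, conditionally independently of $x$. Let $F$ be the set of $j\ne i$ for which $(Y_i(x'),Y_j(x))$ is not of the form $(Y_i(z),Y_j(z))$. No member of $C$ lies in $F$, because $z=x'$ serves for those agents.

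We first bound $|F|$. Fix $C$, $i$, an agent $j\notin C\cup\{i\}$, and a value of $Y_C$. The pair $(Y_i(x'),Y_j(x))$ is distributed as the product of the conditional marginals of $Y_i$ and $Y_j$. Let $p$ be the conditional probability that $j\in F$. The corresponding set of pairs has probability $p$ under the product law and probability zero under the joint law. By the data processing inequality, the mutual information at this value of $Y_C$ is at least $\log_2\frac1{1-p}\ge p$. Averaging and using~\eqref{eq:pin} gives $\E|F|\le2\sigma^2$. Therefore
\begin{equation}\label{eq:F}
\Prob\big[|F|>32\sigma^2\big]\le1/16 .
\end{equation}

We next bound the probability that $x_i\ne x_i'$. Since $Y_C$ determines the inputs in $C$,
\[
\sum_{j\notin C}H(x_j\mid Y_C)\ge H(x\mid Y_C)\ge N-r\sigma\ge N/2 .
\]
Let $\pi$ be the conditional probability that $x_i=1$ given $C$, $i$ and $Y_C$. Its binary entropy $H_2(\pi)$ has mean at least $1/2$. The standard inequality $H_2(\pi)\le2\sqrt{\pi(1-\pi)}$ and Jensen's inequality give
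\[
\Prob[x_i\ne x_i']=\E[2\pi(1-\pi)]\ge\tfrac12\E[H_2(\pi)^2]\ge1/8 .
\]
Comparing with~\eqref{eq:F}, some outcome has both $x_i\ne x_i'$ and $|F|\le32\sigma^2$. \qed

\end{document}
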